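\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Memory of the Equi-Energy Sampler]{The memory of the equi-energy
sampler: a $(\log n)^r$ threshold for blind storage rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equi-energy sampler of Kou, Zhou \& Wong [\emph{Ann.~Statist.} {\bf 34}
(2006) 1581--1619] runs $r$ chains, each drawing proposals from the stored past
of the one before. Its inventors suggested that the store can simply be capped.
Andrieu, Jasra, Doucet \& Del Moral (2007) observed that freezing it creates a
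bias, and the known limit theorems keep all $n$ past states. In this paper we
determine how many states are needed when the storage rule is \emph{blind}, that
is, when it selects states by their time index and not by their value. For every
$r\geq2$, under drift and minorization conditions that are uniform in the feeding
measure, we give a rule which stores $O((\log n)^r)$ states and yields, for
bounded functions, a strong law, mean square error $O(1/n)$ and a central limit
theorem. The rule offers a fixed number of states at each step, and the jump is
skipped if none lies in the current energy ring. Its asymptotic variance is
explicit and is free of the weights, exponential in $r$, that arise with full
storage. Conversely, in a uniformly ergodic example with two states and one ring,
no blind rule storing $o((\log n)^r)$ states has mean square error $O(1/n)$, and
every blind rule with bounded storage, including the suggested cap, is
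inconsistent.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the amount of storage required by the equi-energy (EE)
sampler of Kou et al.~(2006). To sample from a probability measure $\pi$, the
method runs $r$ chains with targets $\pi_1,\dots,\pi_r=\pi$. Chain $i$ may jump
to a state of similar energy that chain $i-1$ has visited in the past. This
one-way use of the past distinguishes the method from parallel tempering, and it
makes the storage grow linearly with the number $n$ of iterations.

Whether that growth is needed has been unclear since the method appeared. In the
rejoinder to their paper, Kou et al.\ recommend a fixed capacity with random
replacement. Andrieu et al.~(2007), who proved a strong law of large numbers
(SLLN) for $r=2$, point out in their Remark~2 that stopping the feeding chain
biases the algorithm, although unlimited storage is impossible. Keeping
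everything has a statistical price as well: in the known central limit theorem
(CLT), the noise of the chain $j$ levels below the target is multiplied by
$\binom{2j}{j}$ (Bercu et al.~2012). These results are discussed in Section~3.

Our objective is to settle the storage question for \emph{blind} rules, which
decide what to keep and what to offer from time indices and independent
randomness alone. Such a rule may thin, delay, reorder and reuse states in any
way. For fixed $r\geq 2$ and a fixed jump probability we prove the following.

\begin{enumerate}
\item Under drift and minorization conditions that are uniform in the feeding
measure, an explicit rule gives the SLLN for bounded functions with storage that
grows arbitrarily slowly. With $O((\log n)^r)$ stored states it gives mean square
error $O(1/n)$ and a CLT whose variance has no binomial weights
(Theorem~\ref{thm:upper}). Any finite number of rings is allowed; with more than
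one, some jumps are skipped (Remark~1).
\item The order $(\log n)^r$ cannot be improved. In an example with two states
and one ring, $n$ times the mean square error tends to infinity for every blind
rule that stores $o((\log n)^r)$ states. In the same example every blind rule
with bounded storage is inconsistent, and random replacement needs at least of
order $\sqrt n$ states to reach mean square error $O(1/n)$
(Theorem~\ref{thm:lower}).
\end{enumerate}

The exponent $r$ arises as follows. To polynomial accuracy, a state of chain $r$
depends on about $\log n$ recent steps of that chain. Each of these uses a state
of chain $r-1$, which depends on about $\log n$ steps of its own chain, and so
on. This gives about $(\log n)^r$ lines of ancestry. If two of them meet, a bias
can appear. We show that they can all be kept apart with $O((\log n)^r)$ stored
states, and that with fewer this forces so much reuse that the variance is no
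longer $O(1/n)$. The algorithm is given in Section~2 and the results are proved
in Section~4.

\section{Notation and Algorithm}

\subsection{Notation}

Let $E$ be a Polish space with its Borel $\sigma$-field. We write
$\mathscr{P}(E)$ for the probability measures and $\mathcal{B}_b(E)$ for the
bounded measurable functions, with supremum norm $\|\cdot\|_\infty$. The total
variation distance is $\|\cdot\|_{\mathrm{tv}}$ and $\|Y\|_p$ is the $L_p$ norm
of a random variable. For a Markov kernel $K$ we put
$K(f)(x)=\int K(x,dy)f(y)$. Let $\TT_m=\{1,\dots,m\}$. The state of chain
(or level) $i$ at time $t$ is $X^i_t$, and
\[
S^i_n:=\frac1n\sum_{t=1}^n\delta_{X^i_t}.
\]

\subsection{Algorithm}

Fix $r\geq2$ and probability measures $\pi_1,\dots,\pi_r=\pi$ having positive
densities, denoted by the same symbols, with respect to a common measure. The
energy rings form a measurable partition $E_1,\dots,E_d$ of $E$ with
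$\pi_i(E_j)>0$. Let $K_i$ be a Markov kernel with $\pi_iK_i=\pi_i$, and fix
$\epsilon\in(0,1]$. We use the kernels of Andrieu et al.~(2007):
$K_{\mu,1}=K_1$ and, for $i\geq2$, $\mu\in\mathscr{P}(E)$ and $x\in E_j$,
\begin{gather*}
K_{\mu,i}(x,\cdot):=K_i(x,\cdot)+\frac{\epsilon}{\mu(E_j)}\int_{E_j}\mu(dz)\,
\alpha_i(x,z)\,[K_i(z,\cdot)-K_i(x,\cdot)],\\
\alpha_i(x,z):=1\wedge\frac{\pi_i(z)\pi_{i-1}(x)}{\pi_i(x)\pi_{i-1}(z)} .
\end{gather*}
The second term is omitted if $\mu(E_j)=0$. In words, a jump within the current
ring is attempted with probability $\epsilon$, and then $K_i$ is applied.

A \emph{storage rule} specifies, for $i<r$ and $t\geq1$, a non-empty set of
stored indices
\[
I^i_t\subset I^i_{t-1}\cup\{t\},\qquad I^i_0=\emptyset,
\]
and a probability vector on $I^i_t$. Let $\mu^i_t$ be the corresponding mixture
of the $\delta_{X^i_s}$, $s\in I^i_t$. At time $t$ the sampler draws
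\[
X^i_t\sim K_{\mu^{i-1}_t,i}(X^i_{t-1},\cdot),\qquad i=1,\dots,r,
\]
in this order. The rule is \emph{blind} if the sets and weights can be generated
before the run, independently of the initial states and of the randomness in the
transitions. Its \emph{memory} is
\[
M(n):=\max\{|I^i_t|:i<r,\ t\leq n\}.
\]
Full storage corresponds to $I^i_t=\TT_t$ and $\mu^i_t=S^i_t$.

The rule that we propose is in Figure~\ref{fig:rule}. Its parameters are an
integer $k\geq1$ and a non-decreasing function
$D(\cdot):\{1,2,\dots\}\to\{1,2,\dots\}$.

\begin{figure}[ht]
\begin{flushleft}\sffamily
1.: Cut time into consecutive \emph{blocks}. A block starting at time $s$ has
\emph{depth} $D=D(s)$ and length $N=B^r-1$, where $B=3kD+1$. A maximal run of
blocks of equal depth is an \emph{epoch}. In steps 2 and 3, time is counted from
$0$ at the start of the epoch.\\[2pt]
2.: Cut each block into \emph{segments} of length $D$. For $2\leq i\leq r$ and
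$0\leq q<k$, let $\tau^i_q$ permute each segment uniformly at random,
independently over $i$, $q$ and the segments.\\[2pt]
3.: In the first block of an epoch set $s^i_q(t)=t$. In any other block let
$s^i_q(t)$ be the time in the preceding block such that
\[
s^i_q(t)\equiv B\,\big(\tau^i_q(t)+3Dq\big)\pmod N .
\]
4.: At time $t$, \emph{offer} to chain $i$ the states $X^{i-1}_{s^i_q(t)}$,
$0\leq q<k$; that is, let $\mu^{i-1}_t$ be their empirical measure. Store only
the current and the preceding block.
\end{flushleft}
\caption{The interleaved storage rule.}\label{fig:rule}
\end{figure}

Note that $D$ divides $N$ and that $B$ is coprime to $N$. Hence, after the first
block of an epoch, $s^i_q$ maps each block bijectively onto the preceding one.
The rule is blind and
\begin{equation}\label{eq:memory}
M(n)\leq 2\,(3kD(n)+1)^r .
\end{equation}
For $z=(z_1,\dots,z_k)\in E^k$ let $T_i(x,z;\cdot):=K_{\mu,i}(x,\cdot)$ with
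$\mu=k^{-1}\sum_q\delta_{z_q}$. The limiting kernels are $\bar K_1:=K_1$ and
\[
\bar K_i(x,\cdot):=\int\pi_{i-1}^{\otimes k}(dz)\,T_i(x,z;\cdot),\qquad i\geq2 .
\]

\noindent\emph{\textbf{Remark 1}. The kernel $\bar K_i$ is the usual limiting
kernel $K_{\pi_{i-1},i}$, with $\epsilon$ replaced on $E_j$ by
$\epsilon[1-(1-\pi_{i-1}(E_j))^k]$. The jump is a Metropolis--Hastings step that
preserves $\pi_i(\cdot\,|E_j)$ on each ring, so $\pi_i\bar K_i=\pi_i$. The two
kernels coincide when $d=1$, and in general their difference is exponentially
small in $k$.}

\smallskip
\noindent\emph{\textbf{Remark 2}. Freezing the store, thinning, sliding windows
and reservoir sampling are blind rules. A rule that uses the states only through
their ring labels, such as random replacement within each ring, is blind when
$d=1$. Our lower bounds are proved for $d=1$ and so apply to such rules too.}

\section{Discussion of the Previous Results}

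\subsection{The rejoinder of Kou et al.~(2006)}

Following Minary \& Levitt (2006), Kou et al.\ say of finite memory, in Section~2
of their rejoinder:
\begin{quote}
\emph{this seeming limitation can be readily solved by first putting an upper
bound (subject to computer memory) on the energy ring size}.
\end{quote}
Once the bound is reached, each new state overwrites a uniformly chosen one, and
proposals are drawn uniformly from the ring. We call this \emph{random
replacement}.

The objection of Andrieu et al.~(2007) concerns a frozen store and does not cover
this scheme, in which the store is renewed for ever. The difficulty here is a
different one. The invariance of $\pi_i$ is derived for a proposal that is
independent of the current state. With a small store, the current state has
recently been compared with the same proposal, or with one correlated with it.
Theorem~\ref{thm:lower} shows that, in general, no blind rule with bounded memory
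removes the resulting bias.

\subsection{Limit theorems with full storage}

The SLLN of Andrieu et al.~(2007) assumes $r=2$, a one-step minorization on the
whole space and a lower bound on the occupation of the rings. Several feeding
chains were later treated by Hua \& Kou (2011) on countable spaces, and under
drift conditions by Fort et al.~(2011), without rings, and Schreck et al.~(2013).
Atchad\'e (2010) drew attention to the extra variance caused by resampling from
the past. Fort et al.~(2014) proved a CLT for two chains without rings, in which
the variance due to the feeding chain is doubled. For a class of interacting
chains satisfying uniform ergodicity and smoothness conditions, Theorem~2.1 of
Bercu et al.~(2012) gives the asymptotic variance
\begin{equation}\label{eq:full}
\sum_{i=1}^r\binom{2(r-i)}{r-i}\sigma_i^2(f_i).
\end{equation}
Here $\sigma_i^2$ is the asymptotic variance for the $i$th limiting kernel, and
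$f_i$ is the test function carried down to level $i$ by linearization. All of
these results use the whole past of the feeding chains. In the Feynman--Kac
setting, running the chains one after another avoids the binomial weights (Finke
et al.~2020), but this also stores a whole trajectory.

\subsection{Interleavers}

Permuting a stream so as to separate neighbouring symbols is classical in coding
theory. The storage needed by a single such device was determined by Ramsey
(1970); see also Andrews et al.~(1997). It is of order $D^2$ when both the input
and output separations are $D$, which is the combinatorial counterpart of our
case $r=2$ without reuse. The map in Figure~\ref{fig:rule}, a local shuffle
followed by a modular multiplication, is of the type used by Crozier \& Guinand
(2001). Replaying stored Markovian data in a designed order has also been used in
stochastic approximation; see Nakul et al.~(2026). Our problem requires
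separating lines of ancestry through $r-1$ successive devices at once. The lower
bound must, in addition, allow states to be discarded or reused.

\section{Ergodicity Results}

\subsection{Assumptions}

The following are required for each $i\in\TT_r$.

\begin{itemize}
\item[(\textbf{A1})] (\emph{Drift}): There are a measurable $V_i:E\to[1,\infty)$
and constants $\lambda\in[0,1)$, $A\in(0,\infty)$ such that
$K_{\mu,i}(V_i)\leq\lambda V_i+A$ for all $\mu\in\mathscr{P}(E)$.
\item[(\textbf{A2})] (\emph{Minorization}): There are $v>2A/(1-\lambda)$,
$\phi\in(0,1)$ and $\nu_i\in\mathscr{P}(E)$ such that
$K_{\mu,i}(x,\cdot)\geq\phi\nu_i$ for all $\mu\in\mathscr{P}(E)$ and all $x$ with
$V_i(x)\leq v$.
\item[(\textbf{A3})] (\emph{Initial States}): $X^1_0,\dots,X^r_0$ are independent
and $\EE[V_i(X^i_0)]<\infty$.
\end{itemize}

\subsection{Discussion of Assumptions}

If $K_i(x,\cdot)\geq\phi\nu_i$ for all $x$, as in Andrieu et al.~(2007), then
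(A1--2) hold with $V_i\equiv1$. No condition on the occupation of the rings is
needed, and no continuity.

Geometrically ergodic kernels are covered by an argument of Atchad\'e (2010,
Lemma~4.1). Let $i\geq2$, suppose that $w=\pi_i/\pi_{i-1}$ is bounded, and put
$V_i=(\|w\|_\infty/w)^s$ with $s\in(0,1]$. Suppose that
$K_i(V_i)\leq\lambda_0V_i+A$ and that $K_i$ has a one-step minorization on each
sublevel set of $V_i$. If $y=w(z)/w(x)<1$ then
$\alpha_i(x,z)[V_i(z)-V_i(x)]=(y^{1-s}-y)V_i(x)\leq sV_i(x)$. Also
$K_{\mu,i}\geq(1-\epsilon)K_i$. So (A1--2) hold at level $i$ whenever
$\epsilon<1$ and $\lambda_0(1+\epsilon s)<1$.

\subsection{SLLN and CLT}

\subsubsection{Strategy of the Proof}

The measures $\mu^i_t$ have at most $k$ atoms and do not converge, so the usual
comparison with the invariant measure of the current kernel is not available. We
work with the graph that records which states are used to produce which. The
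bias is small because the ancestry of a state is a tree up to depth $D$. The
variance is of the right order because the graph has bounded degree. The shuffles
$\tau^i_q$ remove almost all short cycles, and this allows us to identify the
limiting variance.

To state that variance, let $f\in\mathcal{B}_b(E)$ and $f_r:=f-\pi(f)$. Define,
downwards in $i$,
\begin{gather*}
\hat f_i:=\sum_{m\geq0}\bar K_i^m(f_i),\qquad
\sigma_i^2(f_i):=\pi_i\big(\hat f_i^2-\bar K_i(\hat f_i)^2\big),\\
f_{i-1}(z):=k\int\pi_i(dx)\,\pi_{i-1}^{\otimes(k-1)}(dz')\,
T_i\big(x,(z,z');dy\big)\hat f_i(y)\qquad(i\geq2),
\end{gather*}
and $f_0:=0$. We check below that these are well defined. The function $\hat f_i$
solves the Poisson equation $\hat f_i-\bar K_i(\hat f_i)=f_i$, and
$\sigma_i^2(f_i)$ is the asymptotic variance of $f_i$ for the kernel $\bar K_i$.

\subsubsection{Main Result}

\begin{theorem}\label{thm:upper}
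Assume (A1--3). Use the interleaved rule with any $k\geq1$, and with
$D(t)\to\infty$ and $D(t)=t^{o(1)}$. Then $S^r_n(f)\to\pi(f)$ almost surely for
every $f\in\mathcal{B}_b(E)$.

Moreover, there is a constant $c_0$, depending only on $(\lambda,A,v,\phi)$, with
the following property. If in addition $D(t)\geq c_0\log t$ for all $t$, then for
some $C<\infty$, all $n\geq1$ and all $f\in\mathcal{B}_b(E)$,
\[
\EE\big[|S^r_n(f)-\pi(f)|^2\big]\leq\frac{C\|f\|_\infty^2}{n},
\]
and $\sqrt n\,[S^r_n(f)-\pi(f)]$ converges in law to a centred normal variable of
variance
\begin{equation}\label{eq:var}
\sigma^2(f)=\sum_{i=1}^r\sigma_i^2(f_i)-\frac1k\sum_{i=1}^{r-1}\pi_i(f_i^2).
\end{equation}
\end{theorem}

By \eqref{eq:memory}, the choice $D(t)=\lceil c_0\log(t+1)\rceil$ gives all of
these conclusions with $M(n)=O((\log n)^r)$.

We prepare the proof with a coupling and three lemmas. We take
$\|f\|_\infty\leq1$. Unless otherwise stated we condition on the permutations
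$\tau=(\tau^i_q)$. Constants $C$ and terms $n^{o(1)}$ do not depend on $\tau$ or
$f$.

\medskip
\noindent\emph{The coupling.} By (A2), and since $E$ is Polish, there is a
measurable map $F_i(x,z,u)$, $u=(u_1,u_2)\in[0,1]^2$, with two properties. For
uniform $U$ the law of $F_i(x,z,U)$ is $T_i(x,z;\cdot)$. When $V_i(x)\leq v$ and
$u_1\leq\phi$, the value depends on $u_2$ only. We use a weighted distance as in
Hairer \& Mattingly (2011). Put $\theta=\phi/(4A)$ and
\[
\Lambda(x,x')=\mathbb{I}\{x\neq x'\}(1+\theta y),\qquad y=V_i(x)+V_i(x').
\]
For $x\neq x'$, the expectation of $\Lambda(F_i(x,z,U),F_i(x',z,U))$ is at most
$1-\phi/2+\lambda\theta y$ if $y\leq v$, and at most $1+(\lambda+2A/v)\theta y$
if $y>v$. It is therefore at most $\rho\Lambda(x,x')$, for some $\rho\in(0,1)$
depending only on $(\lambda,A,v,\phi)$.

Consequently, let two trajectories start from $x$ and $x'$ and use the same fixed
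inputs $z$ and the same noise $U$ for $m$ steps. Their final states satisfy
\begin{equation}\label{eq:forget}
\EE[V_i(X_m)]\leq\lambda^mV_i(x)+\frac{A}{1-\lambda},\qquad
\PP(X_m\neq X'_m)\leq C\rho^m[V_i(x)+V_i(x')].
\end{equation}
Averaging over independent inputs of law $\pi_{i-1}^{\otimes k}$ gives, in the
standard way,
\begin{equation}\label{eq:geom}
\pi_i(V_i)\leq\frac A{1-\lambda},\qquad
\|\bar K_i^m(x,\cdot)-\pi_i\|_{\mathrm{tv}}\leq C\rho^mV_i(x).
\end{equation}
Suppose that $f_i$ is bounded and $\pi_i(f_i)=0$. Since $1\wedge y\leq y^{1/4}$,
we get $|\hat f_i|\leq CV_i^{1/4}$ and $\pi_i(\hat f_i)=0$. By (A1), $f_{i-1}$ is
then bounded, and $\pi_{i-1}(f_{i-1})=k\pi_i\bar K_i(\hat f_i)=0$. This justifies
the definitions above.

\medskip
\noindent\emph{The graph.} A \emph{node} is a pair $a=(i,t)$ with $i\in\TT_r$ and
$t\geq0$, and $X_a:=X^i_t$. If $t\geq1$, a \emph{horizontal} edge leads from $a$
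to $a_0=(i,t-1)$. If also $i\geq2$, \emph{vertical} edges lead from $a$ to
$a_{q+1}=(i-1,s^i_q(t))$, $0\leq q<k$. These nodes are the \emph{parents} of $a$.
We realize the sampler as
\[
X_a=F_i\big(X_{a_0},(X_{a_1},\dots,X_{a_k}),U_a\big)
\]
with independent noises $U_a$, and put $U_{(i,0)}=X^i_0$. On level $1$ all
references to vertical parents are to be dropped. A \emph{path} $\gamma$ follows
the direction of the edges and has length $|\gamma|\geq0$. The graph has no
directed cycle. The distance $\dist$ ignores directions.

A path is \emph{$\ell$-short} if it makes fewer than $\ell$ horizontal steps on
each level. Let $\mathcal N_a$ be the set of endpoints of the $\ell$-short paths
from $a$. The node $a$ is \emph{$\ell$-free} if these paths have distinct
endpoints, none at time $0$. It is \emph{$R$-regular} if the ball of radius $R$
around it induces a tree, without multiple edges, and has no node at time $0$. A
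time is \emph{late} if it is at least $3rN$ after the start of its epoch, where
$N$ is the block length of that epoch. Let $D_t$ be the depth of the block
containing $t$.

\begin{lemma}\label{lem:graph}
Let $D(t)\to\infty$ and $D(t)=t^{o(1)}$.
\begin{enumerate}
\item[(a)] No state is offered more than $2k$ times. All but $n^{o(1)}$ of the
states $X^i_s$ with $i<r$, $s\leq n$ are offered exactly $k$ times by time $n$.
All but $n^{o(1)}$ of the times $t\leq n$ are late.
\item[(b)] If $t$ is late then $(r,t)$ is $D_t$-free, and its $D_t$-short paths
stay within the times $(t-3rN,t]$.
\item[(c)] For fixed $R$, the number of nodes up to time $n$ that are not
$R$-regular has expectation $o(n)$ with respect to $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A state is offered at most $k$ times in its own block and at most $k$ times
in the next. The count by time $n$ is exactly $k$ outside the first and last
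blocks of the epochs and the last two blocks begun by time $n$. At most $D(n)$
epochs have begun by then, and their blocks have length $n^{o(1)}$.

(b) Count time from the start of the epoch and write $D=D_t$. A vertical edge
spans less than $2N$ time units and $D\leq N$. So a $D$-short path from $(r,t)$
stays after time $t-3rN+2N$, and in particular avoids the first block.

Let the path end on level $j$. Suppose that it enters level $i$ at time $t_i$,
makes $u_i<D$ horizontal steps there and, if $i>j$, descends by the edge with
index $q_i$. Put
\[
e_i=\tau^i_{q_i}(t_i-u_i)-t_i+3Dq_i\quad(i>j),\qquad e_j=-u_j .
\]
For $i>j$ we have $e_i-3Dq_i\in(-2D,D)$, so $e_i$ determines $q_i$. All the $e_i$
lie in the open interval $(-2D,3kD-2D)$, of length $B-1$. Since
$t_{i-1}\equiv B(t_i+e_i)$, the path ends at a time congruent to
\[
B^{r-j}t+\sum_{i=j}^rB^{i-j}e_i\pmod N .
\]
If a second path, with offsets $e'_i$, has the same endpoint, then $N$ divides
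$\sum_iB^{i-j}(e_i-e'_i)$. As $|e_i-e'_i|<B-1$, this sum has modulus less than
$B^r-1=N$, so it vanishes. Reducing modulo $B$ repeatedly gives $e_i=e_i'$ for
all $i$. Finally $(t_i,e_i)$ determines $q_i$, $u_i$ and $t_{i-1}$, so the two
paths are equal.

(c) Discard the $n^{o(1)}$ nodes within time $2(R+2)N$ of an end of their epoch.
Explore the ball around any other node, revealing vertical edges one at a time.
At most $C_R$ nodes and edges are involved, with $C_R$ independent of $D$. When a
new vertical edge is revealed from either end, its other end is conditionally
uniform on a set of at least $D-C_R$ nodes. A cycle can form only if one of these
ends falls within time $2R+2$ of a node already found on the same level. This has
probability $O(1/D)$, and $D_t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cov}
Assume (A1--3). For each node $a$ let $Y_a$ be a function of $X_a$ and of the
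states of its parents, with $\|Y_a\|_4\leq1$. Then, for all $a$ and $L\geq0$,
\[
\sum_{b:\,\dist(a,b)\geq L}|\Cov(Y_a,Y_b)|\leq C\rho^{L/8}.
\]
\end{lemma}

\begin{proof}
Let a superscript $[c]$ indicate that $U_c$ has been replaced by an independent
copy, and put $\delta_c(a)=\PP(X_a\neq X_a^{[c]})$. Let $c=(j,s)$. Lower levels,
and earlier times on level $j$, are unaffected. By \eqref{eq:forget},
$\delta_c(j,t)\leq C\rho^{t-s}$ for $t\geq s$.

For $i>j$, condition on both versions of the levels below $i$. If the inputs to
level $i$ agree up to time $t$, so do the states. Otherwise let $t'\leq t$ be the
last time at which the inputs differ. By \eqref{eq:forget}, the states at time
$t$ differ with conditional probability at most $C\rho^{t-t'}$. Hence
\[
\delta_c(i,t)\leq C\sum_{t'=1}^t\rho^{t-t'}\sum_q\delta_c\big(i-1,s^i_q(t')\big).
\]
Induction on $i$ gives $\delta_c(a)\leq C\sum_{\gamma:a\to c}\rho^{|\gamma|}$.
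The same bound holds for $\PP(Y_a\neq Y_a^{[c]})$, with a larger $C$. By
H\"older's inequality,
\[
\|Y_a-Y_a^{[c]}\|_2\leq C\sum_{\gamma:a\to c}\rho^{|\gamma|/4}.
\]

We now argue as for the Efron--Stein inequality. Reveal the noises in a fixed
order. The martingale increment of $Y_a$ at $c$ is a conditional expectation of
$Y_a-Y_a^{[c]}$. Therefore
\[
|\Cov(Y_a,Y_b)|\leq\sum_c\|Y_a-Y_a^{[c]}\|_2\|Y_b-Y_b^{[c]}\|_2
\leq C\sum_{(\gamma,\gamma')}\rho^{(|\gamma|+|\gamma'|)/4},
\]
where $\gamma$ starts at $a$, $\gamma'$ starts at $b$, and they have a common
endpoint. Given either of its ends, a path is determined by at most $r$
horizontal run lengths and at most $r-1$ vertical edges. By
Lemma~\ref{lem:graph}(a) there are at most $2k$ choices for each such edge. So,
for fixed $a$ and over all $b$, there are at most $C(m+1)^{2r}$ pairs with
$|\gamma|+|\gamma'|=m$. As $\dist(a,b)\leq m$ for such a pair, the result
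follows.
\end{proof}

Fix $x_*\in E$ and $\ell\geq1$. For an $\ell$-free node $a=(i,t)$ we define a
truncated state $\tilde X_a$, by induction on $i$. Start level $i$ from $x_*$ at
time $t-\ell$ and run it to time $t$ with the true noises, replacing each offered
state $X_b$ by $\tilde X_b$. The nodes $b$ involved are $\ell$-free, so this makes
sense. The variable $\tilde X_a$ is a function of $(U_c)_{c\in\mathcal N_a}$, and
$\EE[V_i(\tilde X_a)]\leq C$.

\begin{lemma}\label{lem:trunc}
Assume (A1--3). If $a=(i,t)$ is $\ell$-free, then
\[
\PP(\tilde X_a\neq X_a)+\|\PP(\tilde X_a\in\cdot)-\pi_i\|_{\mathrm{tv}}
\leq C\rho^{\ell/2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the supremum of the left side over $\ell$-free nodes of level
$i$, and $\Delta_0=0$. Except with probability $k\ell\Delta_{i-1}$, the $k\ell$
truncated inputs equal the true ones. By \eqref{eq:forget}, a run from $x_*$ with
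the true inputs ends at $X_a$ except with probability $C\rho^\ell$.

Since $a$ is $\ell$-free, the sets $\mathcal N_b$ of the $k\ell$ inputs are
disjoint. The truncated inputs are thus independent of each other and of the
noise on level $i$. Their joint law is within $k\ell\Delta_{i-1}$ of
$\pi_{i-1}^{\otimes k\ell}$. So the law of $\tilde X_a$ is within
$k\ell\Delta_{i-1}$ of $\bar K_i^\ell(x_*,\cdot)$. With \eqref{eq:geom} we obtain
$\Delta_i\leq2k\ell\Delta_{i-1}+C\rho^\ell$, and hence
$\Delta_i\leq C\ell^{r-1}\rho^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $G_n=\sum_{t=1}^nf_r(X^r_t)$.

\emph{The SLLN and the mean square error.} Lemma~\ref{lem:cov} with $L=0$ bounds
the variance of $G_n$. Lemmas~\ref{lem:graph}(a,b) and~\ref{lem:trunc} bound its
mean. We get
\begin{equation}\label{eq:meanvar}
\Var(G_n)\leq Cn,\qquad|\EE[G_n]|\leq n^{o(1)}+C\sum_{t=1}^n\rho^{D_t/2}.
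\end{equation}
The second bound is $o(n)$. By Chebyshev's inequality and the Borel--Cantelli
lemma, $G_n/n\to0$ almost surely along the squares. Since $f$ is bounded, the
SLLN follows.

From now on let $D(t)\geq c_0\log t$ with $c_0=4/\log(1/\rho)$. The block
containing $t$ starts after time $t/C$, so $\rho^{D_t/2}\leq Ct^{-2}$. Then
$|\EE[G_n]|\leq n^{o(1)}$, and \eqref{eq:meanvar} gives the bound on the mean
square error.

\emph{The limiting variance.} With $x'=F_i(x,z,u)$, define
\[
w_i(x,z,u)=\hat f_i(x')-\bar K_i(\hat f_i)(x)-\frac1k\sum_{q=1}^kf_{i-1}(z_q).
\]
For $a=(i,t)$ with $t\geq1$ let
$W_a=w_i(X_{a_0},(X_{a_1},\dots,X_{a_k}),U_a)$. We have
$|w_i|^4\leq C[V_i(x)+V_i(x')]$. So $W_a$, and the variants of it introduced
below, have uniformly bounded fourth moments. By the Poisson equation and
Lemma~\ref{lem:graph}(a),
\[
\sum_{t=1}^nW_{(i,t)}=\sum_{t=1}^nf_i(X^i_t)-\sum_{t=1}^nf_{i-1}(X^{i-1}_t)
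\]
up to an error of $L_2$ norm at most $n^{o(1)}$. Summing over $i$,
\begin{equation}\label{eq:tele}
\Big\|G_n-\sum_{a\in\TT_r\times\TT_n}W_a\Big\|_2\leq n^{o(1)}.
\end{equation}

Let $\xi_0\sim\pi_i$, $\xi_1,\dots,\xi_k\sim\pi_{i-1}$ and $U$ be independent, and
put $W^*=w_i(\xi_0,(\xi_1,\dots,\xi_k),U)$. The definitions of $\bar K_i$ and
$f_{i-1}$, and the symmetry of $T_i$ in $z$, give
\begin{equation}\label{eq:degenerate}
\EE[W^*\,|\,\xi_q]=0,\qquad q=0,1,\dots,k.
\end{equation}
Thus $W^*$ is orthogonal to $k^{-1}\sum_{q\geq1}f_{i-1}(\xi_q)$. The sum of these
two variables has second moment $\sigma_i^2(f_i)$. Hence
\[
\EE[(W^*)^2]=\eta_i:=\sigma_i^2(f_i)-k^{-1}\pi_{i-1}(f_{i-1}^2),
\]
where the last term is absent for $i=1$. Note that $\sum_i\eta_i=\sigma^2(f)$.

Fix $L$ and $\ell$, and let $R=L+r\ell+1$. We claim that if $a=(i,t)$ is
$R$-regular and $0<\dist(a,b)\leq L$, then
\begin{equation}\label{eq:orth}
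|\EE[W_a]|+|\EE[W_a^2]-\eta_i|+|\EE[W_aW_b]|\leq C\rho^{\ell/8}.
\end{equation}
The parents of $a$ and $b$ are $\ell$-free, since their $\ell$-short paths lie in
the ball of radius $R$ around $a$, which is a tree. The sets $\mathcal N_{a_q}$
lie in different components of this tree with $a$ removed. So the
$\tilde X_{a_q}$ and $U_a$ are independent. By Lemma~\ref{lem:trunc}, from each
$\tilde X_{a_q}$ and its own auxiliary randomness we can build $\xi_q$ with the
law above and $\PP(\xi_q\neq X_{a_q})\leq C\rho^{\ell/2}$. Let $W_a^*$ be formed
from these $\xi_q$ and $U_a$. Let $\tilde W_b$ be formed from the truncated states
of the parents of $b$ and from $U_b$. By H\"older's inequality,
\[
\|W_a-W_a^*\|_2+\|W_b-\tilde W_b\|_2\leq C\rho^{\ell/8}.
\]
This bounds the first two terms of \eqref{eq:orth}.

For the third term, we may suppose that there is no path from $b$ to $a$.
Otherwise there is none from $a$ to $b$, and we exchange their roles within the
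same tree. The variable $\tilde W_b$ depends on the noises in
$\{b\}\cup\bigcup_q\mathcal N_{b_q}$. This set is connected and avoids $a$, so it
meets at most one of the sets $\mathcal N_{a_q}$. Let $q_0$ be the index of that
set, or $0$ if there is none. Then $U_a$ and $(\xi_q)_{q\neq q_0}$ are jointly
independent of $(\xi_{q_0},\tilde W_b)$. By \eqref{eq:degenerate},
$\EE[W_a^*\tilde W_b]=0$, and \eqref{eq:orth} follows.

By \eqref{eq:orth} and Lemma~\ref{lem:cov}, each $R$-regular node $a=(i,t)$ with
$t\leq n$ satisfies
\[
\Big|\sum_{b\in\TT_r\times\TT_n}\Cov(W_a,W_b)-\eta_i\Big|
\leq C_L\rho^{\ell/8}+C\rho^{L/8},
\]
where $C_L$ does not depend on $\ell$. For the other nodes the left side is at
most $C$. Sum over $a$, use Lemma~\ref{lem:graph}(c) and \eqref{eq:tele}, and let
$n$, $\ell$ and $L$ tend to infinity in that order. We obtain
\begin{equation}\label{eq:varconv}
n^{-1}\Var(G_n\,|\,\tau)\longrightarrow\sigma^2(f)\quad\text{in probability.}
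\end{equation}

\emph{The CLT.} For late $t$, let $\tilde X_{(r,t)}$ be the truncated state with
$\ell=D_t$. Let $\tilde G_n$ be the sum over late $t\leq n$ of the variables
$f(\tilde X_{(r,t)})-\EE[f(\tilde X_{(r,t)})]$. By Lemmas~\ref{lem:graph}
and~\ref{lem:trunc},
\[
\|G_n-\tilde G_n\|_2\leq n^{o(1)}+C\sum_{t\leq n}\rho^{D_t/4}\leq n^{o(1)}.
\]
By Lemma~\ref{lem:graph}(b), the summands of $\tilde G_n$ are $m_n$-dependent with
$m_n=n^{o(1)}$. Cut $\TT_n$ into intervals of length $\lfloor n^{1/4}\rfloor$
separated by gaps of length $m_n$. For large $n$ the sums over the gaps are
independent, with total variance $O(n^{3/4}m_n^2)=o(n)$. The sums over the
intervals are independent, centred and bounded by $Cn^{1/4}$, so Lindeberg's
condition holds.

Take any subsequence along which \eqref{eq:varconv} holds almost surely. Along it,
the conditional law of $G_n/\sqrt n$ converges almost surely to the normal law of
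variance $\sigma^2(f)$; if $\sigma^2(f)=0$ this follows from Chebyshev's
inequality. Every subsequence contains such a subsequence, and bounded convergence
removes the conditioning.
\end{proof}

\noindent\emph{\textbf{Remark 3}. Let $d=k=1$, so that
$\bar K_i=K_{\pi_{i-1},i}$. If $\omega_i(\mu)$ is invariant for $K_{\mu,i}$, then
$\omega_i(\mu)(f_i)=\omega_i(\mu)[K_{\mu,i}-\bar K_i](\hat f_i)$. The first order
term of this expression at $\mu=\pi_{i-1}$ is $\mu(f_{i-1})$. So the $f_i$ are the
functions that appear in \eqref{eq:full}. Whenever that formula applies, the
variance \eqref{eq:var} is at most the variance under full storage, level by
level. If $r=2$ and the feeding chain consists of independent draws,
\eqref{eq:var} is exactly the variance of the limiting Markov chain.}

\subsection{Lower Bounds}

\subsubsection{Strategy of the Proof}

We use the following \emph{two-point model}. Let $E=\{0,1\}$, $d=1$, $f(x)=x$ and
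\[
\pi_i(1)=p_i:=\frac1{1+2^{i-1}},\qquad
K_i(x,\cdot)=\tfrac12\delta_x+\tfrac12\pi_i .
\]
These are the Gibbs measures for the energy $x$ at inverse temperatures
$(i-1)\log2$. The $X_0^i$ are independent with laws $\pi_i$, so no error is due to
the initialization. Assumptions (A1--3) hold with $V_i\equiv1$.

The model is monotone, and so biases from different sources cannot cancel. We
first show that two paths with the same ends always create a bias. We then show by
counting that, when the memory is small, either such pairs of paths are everywhere
or a few states are used so often that the variance is large.

\subsubsection{Main Result}

\begin{theorem}\label{thm:lower}
Consider the two-point model with $r\geq2$ and $\epsilon\in(0,1]$. There is a
constant $c_1>0$, depending only on $r$ and $\epsilon$, such that the following
hold for every $n\geq2$ and every blind rule, with $M=M(n)$.
\begin{enumerate}
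\item[(i)] If $n\geq2M+2$, then $\EE[S^r_n(f)]-\pi(f)\geq c_1^{M}$.
\item[(ii)] For random replacement with capacity $M\geq2$,
$\EE[S^r_n(f)]-\pi(f)\geq c_1/M$.
\item[(iii)] In all cases
\[
n\,\EE\big[|S^r_n(f)-\pi(f)|^2\big]\geq
c_1\bigg(\frac{(\log n)^r}{M+\log n}\bigg)^{1/(r+1)} .
\]
\end{enumerate}
In particular, if $M(n)$ is bounded then $S^r_n(f)$ does not converge to $\pi(f)$
in probability. If the mean square error is $O(1/n)$ then
$\liminf_nM(n)/(\log n)^r>0$.
\end{theorem}

As $d=1$, the kernel $K_{\mu,i}$ is affine in $\mu$. We may therefore draw in
advance one index $s^i(t)\in I^{i-1}_t$ according to the weights of the rule, and
offer that single state. We condition on these indices and on the sets $I^i_t$.
This defines a graph as before, with one vertical edge from each node $(i,t)$,
$i\geq2$, $t\geq1$.

We have $\alpha_i(0,1)=1/2$ and $\alpha_i(1,0)=1$. Take independent uniform
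variables $U_a$ on $[0,1]$. The sampler can be realized as
$X_a=\mathbb{I}\{U_a<P_a\}$, where for $a=(i,t)$
\begin{equation}\label{eq:update}
P_a=\begin{cases}
p_i,&t=0,\\
\frac12p_1+\frac12X_{a_0},&t\geq1,\ i=1,\\
\frac12p_i+\frac{1-\epsilon}2X_{a_0}+\frac\epsilon4X_{a_1}(1+X_{a_0}),&t\geq1,\ i\geq2.
\end{cases}
\end{equation}
Each $X_a$ is a non-increasing function of the noises. We use the inequality of
Harris (1960): bounded non-increasing functions of independent real random
variables have non-negative covariance. Put
\[
\kappa=\epsilon p_r/8,\qquad\beta_a=\EE[X_a]-p_i .
\]
Let $\psi_r(t)=t$ and $\psi_{i-1}(t)=s^i(\psi_i(t))$, so that $(i,\psi_i(t))$ is
reached from $(r,t)$ by vertical edges. Let $m(s)$ be the number of $t\in\TT_n$
with $\psi_1(t)=s$.

\begin{lemma}\label{lem:positive}
In the two-point model:
\begin{enumerate}
\item[(a)] $\beta_a\geq0$ for all $a$. If two distinct paths from $a$, each of
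length at most $L$, have the same endpoint, then $\beta_a\geq\kappa^{2L}$.
\item[(b)] $\Var(\sum_{t=1}^nX^r_t)\geq\kappa^{2r}\sum_sm(s)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_{a,c}(u)=\EE[X_a\,|\,U_c=u]$ is non-increasing. Suppose that there
is a path of length $l$ from $a$ to $c$. Consider the following event, in which
$i$ denotes the level of the node $b$ concerned.
\begin{itemize}
\item For each node $b\neq c$ of the path,
$U_b\in[\frac{1+p_i}2-\frac\epsilon4,\frac{1+p_i}2)$. By \eqref{eq:update}, $X_b$
is then the product of the states of its parents.
\item For each parent $b$ of those nodes which is not itself on the path,
$U_b<p_i/2$. Then $X_b=1$.
\end{itemize}
This event does not involve $U_c$, and its probability is at least
$(\epsilon/4)^l(p_r/2)^l=\kappa^l$. On it, every node of the path has the state
$X_c$, by induction backwards along the path.

Let $c$ be on level $j$. Then $X_c=1$ if $U_c<p_j/2$ and $X_c=0$ if
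$U_c>(1+p_j)/2$. By monotonicity, $g_{a,c}(u)-g_{a,c}(u')\geq\kappa^l$ for $u$ in
the first range and $u'$ in the second. The product of the lengths of these ranges
is at least $\kappa$. Now use the identity
$\Cov(g(U),h(U))=\frac12\EE[(g(U)-g(U'))(h(U)-h(U'))]$, with $U'$ an independent
copy of $U$. If there is also a path of length $l'$ from $b$ to $c$, we get
\begin{equation}\label{eq:covlower}
\Cov(X_a,X_b)\geq\Cov\big(g_{a,c}(U_c),g_{b,c}(U_c)\big)\geq\kappa^{l+l'+1}.
\end{equation}
The first inequality is that of Harris, applied conditionally on $U_c$.

(a) We have $\beta_a=0$ on level $1$ and at time $0$. For the other nodes, take
expectations in \eqref{eq:update} and use $p_i=p_{i-1}(1+p_i)/2$. This gives
\[
\beta_a=\frac{1-\epsilon}2\beta_{a_0}+\frac\epsilon4\Big[p_{i-1}\beta_{a_0}
+(1+p_i)\beta_{a_1}+\beta_{a_0}\beta_{a_1}+\Cov(X_{a_0},X_{a_1})\Big].
\]
By induction and Harris' inequality all terms are non-negative, and so
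\begin{equation}\label{eq:biasrec}
\beta_a\geq\kappa\big[\beta_{a_0}+\beta_{a_1}+\Cov(X_{a_0},X_{a_1})\big].
\end{equation}
There are no directed cycles, so neither of the two paths extends the other. After
$j<L$ common steps they separate at a node $b$, one passing through each parent.
By \eqref{eq:covlower}, $\Cov(X_{b_0},X_{b_1})\geq\kappa^{2(L-j-1)+1}$. Applying
\eqref{eq:biasrec} $j+1$ times gives $\beta_a\geq\kappa^{2L-j}\geq\kappa^{2L}$.

(b) Let $G=\sum_tX^r_t$. The variables $\EE[G|U_c]-\EE[G]$ are the projections of
$G$ on orthogonal subspaces, so $\Var(G)\geq\sum_c\Var(\EE[G|U_c])$. For
$c=(1,s)$, expand the last variance as a double sum over $t$ and $t'$. All its
terms are non-negative. By \eqref{eq:covlower}, the $m(s)^2$ terms with
$\psi_1(t)=\psi_1(t')=s$ are each at least $\kappa^{2r-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $M+2\leq t\leq n$ and $J=\{t-M-1,\dots,t\}$. The $M+2$ indices $s^r(u)$,
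$u\in J$, lie in $I^{r-1}_{t-M-2}\cup J$. So either two of them coincide, or two
of them lie in $J$. In both cases two distinct paths from $(r,t)$, of length at
most $2M+3$, meet on level $r-1$. By Lemma~\ref{lem:positive}(a), the bias of
$S^r_n(f)$ is at least $\frac12\kappa^{4M+6}$.

(ii) For $2\leq t\leq n$, the index $s^r(t-1)$ is still stored at time $t$, and is
drawn again, with probability at least $(1-1/M)/M\geq1/(2M)$. In that case
$\beta_{(r,t)}\geq\kappa^4$. The bias is thus at least $\kappa^4/(4M)$.

(iii) It is enough to prove the bound conditionally on the graph and the stored
sets. Put
\[
Q=8\kappa^{-2r}\,n\,\EE\big[|S^r_n(f)-\pi(f)|^2\big].
\]
By Lemma~\ref{lem:positive}(b), $n\leq\sum_sm(s)^2\leq Qn/8$. In particular
$Q\geq8$, so we may assume that $n$ exceeds any given constant. Let
\[
L=\Big\lfloor\frac{\log n}{8r\log(1/\kappa)}\Big\rfloor\geq1,\qquad
\Delta=8rQM,\qquad h=\Big\lceil\frac L{8rQ}\Big\rceil .
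\]

\emph{Few states are heavily used.} Call $t\in\TT_n$ \emph{light} if
$m(\psi_1(t))\leq Q$. At most $\sum_sm(s)^2/Q\leq n/8$ times are not light. Each
$\psi_i$ is at most $Q$-to-one on the light times, because $\psi_i(t)$ determines
$\psi_1(t)$.

\emph{Few states wait for long.} If $\psi_{i+1}(t)-\psi_i(t)>\Delta$, then the
index $\psi_i(t)$ belongs to $I^i_u$ for more than $\Delta$ values of $u\leq n$.
Since $\sum_{u\leq n}|I^i_u|\leq Mn$, each level has at most $Mn/\Delta$ such
indices. They account for at most $rQMn/\Delta=n/8$ light times. Let $H_0$ be the
set of light $t$ with $\psi_{i+1}(t)-\psi_i(t)\leq\Delta$ for all $i<r$. Then
$|H_0|\geq3n/4$.

\emph{Pruning.} For $j=1,\dots,r$, let $H_j$ consist of those $t\in H_{j-1}$ for
which the set $\psi_j(H_{j-1})$ has at least $h$ points in
$(\psi_j(t)-L,\psi_j(t)]$. Cut $\TT_n$ into at most $2n/L$ intervals of length at
most $L$. In each of them, only the first $h-1$ points of $\psi_j(H_{j-1})$ can
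fail the condition. Hence
\[
|H_{j-1}\setminus H_j|\leq(h-1)\,Q\,\frac{2n}L\leq\frac n{4r},
\]
and $|H_r|\geq n/2$.

\emph{Counting paths.} We claim that for $t\in H_j$ there are at least $h^j$
distinct paths from $(j,\psi_j(t))$, of length at most $jL$, which end on level $1$
at a time in $[\psi_j(t)-j(L+\Delta),\psi_j(t)]$. Indeed, in fewer than $L$
horizontal steps we can reach at least $h$ different nodes $(j,\psi_j(t'))$ with
$t'\in H_{j-1}$. For $j=1$ this proves the claim. For $j>1$, descend from each of
them to $(j-1,\psi_{j-1}(t'))$, which is at most $\Delta$ earlier, and apply the
induction hypothesis to $t'$.

So each $t\in H_r$ gives at least $h^r$ paths from $(r,t)$, and the number of their
possible endpoints is at most
\[
r(L+\Delta)+1\leq16r^2Q(L+M).
\]
Suppose first that $h^r\leq16r^2Q(L+M)$. Since $h\geq L/(8rQ)$, we obtain
\[
Q^{r+1}\geq\frac{L^r}{16r^2(8r)^r(L+M)},
\]
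which is the required bound. Otherwise, for every $t\in H_r$, two of these paths
have the same endpoint. By Lemma~\ref{lem:positive}(a), the bias of $S^r_n(f)$ is
then at least $\frac12\kappa^{2rL}\geq\frac12n^{-1/4}$. The left side of (iii) is
therefore at least $\sqrt n/4$, while the right side is at most $c_1\log n$. This
proves (iii). The last two statements follow from (i) and (iii), since $f$ is
bounded.
\end{proof}

\noindent\emph{\textbf{Remark 4}. The threshold $(\log n)^r$ is a worst-case
statement about blind rules, for fixed $r$ and $\epsilon$. The constants in the two
theorems do not match, and the bound \eqref{eq:memory} is large when $r$ is large.
Some restriction on the rule is needed for a lower bound: on a finite space, a rule
that reads the states can summarize the whole past by counts. We do not determine
the memory needed by rules that read the exact energies. Samplers that exchange
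states in both directions, such as that of Baragatti et al.~(2013), need no store
and lie outside our setting.}

\vspace{0.1in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Andrews}, K., {\sc Heegard}, C. \& {\sc Kozen}, D.~(1997). A theory of
interleavers. Technical Report, Cornell University.
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral},
P.~(2007). A note on convergence of the equi-energy sampler. arXiv:0711.0164.
\item {\sc Atchad\'e}, Y. F.~(2010). A cautionary tale on the efficiency of some
adaptive Monte Carlo schemes. {\it Ann. Appl. Probab.}, {\bf 20}, 841--868.
\item {\sc Baragatti}, M., {\sc Grimaud}, A. \& {\sc Pommeret}, D.~(2013).
Parallel tempering with equi-energy moves. {\it Stat. Comput.}, {\bf 23},
323--339.
\item {\sc Bercu}, B., {\sc Del Moral}, P. \& {\sc Doucet}, A.~(2012).
Fluctuations of interacting Markov chain Monte Carlo methods. {\it Stochastic
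Process. Appl.}, {\bf 122}, 1304--1331.
\item {\sc Crozier}, S. \& {\sc Guinand}, P.~(2001). High-performance low-memory
interleaver banks for turbo-codes. {\it Proc. IEEE Vehicular Technology
Conference}.
\item {\sc Finke}, A., {\sc Doucet}, A. \& {\sc Johansen}, A. M.~(2020). Limit
theorems for sequential MCMC methods. {\it Adv. Appl. Probab.}, {\bf 52},
377--403.
\item {\sc Fort}, G., {\sc Moulines}, E. \& {\sc Priouret}, P.~(2011). Convergence
of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann.
Statist.}, {\bf 39}, 3262--3289.
\item {\sc Fort}, G., {\sc Moulines}, E., {\sc Priouret}, P. \& {\sc
Vandekerkhove}, P.~(2014). A central limit theorem for adaptive and interacting
Markov chains. {\it Bernoulli}, {\bf 20}, 457--485.
\item {\sc Hairer}, M. \& {\sc Mattingly}, J. C.~(2011). Yet another look at
Harris' ergodic theorem for Markov chains. In {\it Seminar on Stochastic Analysis,
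Random Fields and Applications VI}, 109--117. Birkh\"auser: Basel.
\item {\sc Harris}, T. E.~(1960). A lower bound for the critical probability in a
certain percolation process. {\it Proc. Cambridge Philos. Soc.}, {\bf 56}, 13--20.
\item {\sc Hua}, X. \& {\sc Kou}, S. C.~(2011). Convergence of the equi-energy
sampler and its application to the Ising model. {\it Statist. Sinica}, {\bf 21},
1687--1711.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy
sampler with applications in statistical inference and statistical mechanics.
{\it Ann. Statist.}, {\bf 34}, 1581--1619. Rejoinder, 1646--1652.
\item {\sc Minary}, P. \& {\sc Levitt}, M.~(2006). Discussion of Kou, Zhou \&
Wong. {\it Ann. Statist.}, {\bf 34}, 1636--1641.
\item {\sc Nakul}, M., {\sc Li}, T. \& {\sc Pananjady}, A.~(2026). Multiscale
replay: a robust algorithm for stochastic variational inequalities with a
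Markovian buffer. arXiv:2601.01502.
\item {\sc Ramsey}, J. L.~(1970). Realization of optimum interleavers. {\it IEEE
Trans. Inform. Theory}, {\bf 16}, 338--345.
\item {\sc Schreck}, A., {\sc Fort}, G. \& {\sc Moulines}, E.~(2013). Adaptive
equi-energy sampler: convergence and illustration. {\it ACM Trans. Model. Comput.
Simul.}, {\bf 23}, Article 5.
\end{list}

\end{document}
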